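# Exponential Epi-Spline Estimators under Arbitrary Soft Information: Sharp Mesh Thresholds for Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a fixed mesh, exponential epi-spline density estimators are consistent under very general soft information. We determine exactly how fast the mesh can be refined without losing this guarantee. We assume independent observations from a density on a compact interval that is bounded away from zero and infinity, a fixed polynomial degree, and nonrandom meshes with bounded ratio of cell lengths. We find, up to constants, the worst Hellinger risk over all constraint sets that contain a given bounded log-spline, once the mesh and the sample exceed a fixed size. We also obtain necessary and sufficient conditions for three modes of consistency. With $N$ cells and $\nu$ observations, uniform convergence to a density in the class requires exactly $N=o(\sqrt\nu)$. Attaining the smallest Kullback-Leibler divergence that possibly incorrect constraints allow, when it stays bounded, requires exactly $N\log N=o(\nu)$. For $L^1$ consistency under correct constraints, the condition is $N=o(\nu)$ in degrees zero and one. In higher degrees there is a sharp threshold of order $\nu/\log\nu$ that depends explicitly on degree and smoothness.

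## 1 Introduction

A statistician who adds shape restrictions, moment bounds, or other *soft information* to a likelihood problem needs to know that the estimate remains reliable. It is impractical to develop a new theory for each combination of restrictions, so guarantees that cover all constraint sets at once are especially useful. Royset and Wets [15, Theorem 4] give such a guarantee for exponential epi-splines, which are densities with piecewise polynomial logarithms. For a fixed mesh and a true density $h^0$ in the class, they show that accumulation points of the estimates are Kullback-Leibler projections of $h^0$ relative to the limiting constraints. When the constraints are correct, the convergence is uniform. Nonparametric estimation, however, requires the number $N$ of cells to grow with the sample size $\nu$. We ask how much growth this guarantee can tolerate.

Without constraints, log-spline estimators are studied by Stone [18], Barron and Sheu [2], and Huang [10] under conditions at least as strong as $N^2/\nu\to0$. Bounds for sieve estimators [20, 4], including the recent extension [13], allow constraints but need bracketing or sup-norm control of the class. The consistency theory in [16] allows rich constraints and sieves under a local integrability condition on a fixed ambient class. Rates under a variation-norm constraint appear in [9]. In other models, [8] determines the worst-case likelihood ratio in logistic regression, and [1] shows that correct convex constraints can increase risk. We know of no earlier necessary and sufficient growth condition for log-spline estimation under arbitrary constraints.

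We assume that $\log h^0$ is bounded on $[0,1]$ and that the ratio of cell lengths is bounded. The splines have degree $p$ and $q$ continuous derivatives, with $q=-1$ allowing jumps. Let $g$ be a density in the class with bounded logarithm, and let $h^\nu$ maximize the likelihood over a set $S$. For $N$ and $\nu$ larger than a constant, Theorems 1 and 3 show that

$$
\sup_{S\ni g}E\,d_H^2(h^\nu,h^0)\asymp\min\Big\{1,\ d_{KL}(h^0\|g)+\frac N\nu+\Theta\Big\},\qquad
\Theta=\Big(\frac\nu N\Big)^{n}\sum_We^{-\nu\int_Wh^0}.
$$

Here $d_H$ is the Hellinger distance, $W$ ranges over the unions of $w$ consecutive cells, and $w,n$ are explicit integers determined by $p,q$. For $p\le1$, the term $\Theta$ is absent. Our main result, Theorem 4, gives the following conditions.

| Guarantee | Soft information | Holds if and only if |
|---|---|---|
| $h^\nu\to h^0$ uniformly, for $h^0$ in the class | every $S\ni h^0$ | $N^2/\nu\to0$ |
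| $d_{KL}(h^0\Vert h^\nu)-\inf_{g\in S}d_{KL}(h^0\Vert g)\to0$ | every $S$ with bounded infimum | $N\log N/\nu\to0$ |
| $h^\nu\to h^0$ in $L^1$, in probability | every $S$ containing a nonrandom $g^\nu$ with $d_{KL}(h^0\Vert g^\nu)\to0$ | $N/\nu+\Theta\to0$ |

The positive results allow nonconvex and sample-dependent constraints. The counterexamples use only finitely many nonrandom linear inequalities. They are designed to be unfavorable, so a particular restriction such as log-concavity may do better.

Several ingredients are standard. Splitting a likelihood over cells is used in [14], and comparison with a midpoint is a log-scale version of the convexity argument in [19]. Zero counting for splines is classical [17, Chapter 4]. The sufficiency of a condition like $N\log N=o(\nu)$ is familiar from spline regression [11]. The main new step identifies the samples on which the likelihood can form a spike, and proves that no other obstruction affects the order of the risk.

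Section 2 defines the estimator and collects the spline tools. Section 3 gives error bounds, and Section 4 constructs unfavorable soft information. Section 5 proves the consistency theorem and gives examples.

## 2 Exponential Epi-Spline Estimator

A mesh $m$ consists of points $0=m_0<\dots<m_N=1$ and has *cells* $I_k=(m_{k-1},m_k)$. A *run* is a union of consecutive cells. Almost surely, the observations are distinct and avoid the mesh. We therefore ignore values on the mesh, and $\|f\|_A$ denotes the supremum of $|f|$ over $A\setminus m$.

**Definition 1** (epi-splines of given smoothness). *For integers $p\ge0$ and $-1\le q\le p-1$, let $V$ consist of the $C^q$ functions on $[0,1]$ that are polynomials of degree at most $p$ on each cell. No continuity is imposed when $q=-1$. Let $\mathcal H$ be the set of probability densities $e^{-s}$ with $s\in V$.*

The case $q=-1$ is the class of [15], and $q=p-1$ gives classical log-splines. The following is assumed throughout.

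**Assumption.** *The observations $X^1,X^2,\dots$ are independent with a density $h^0$ on $[0,1]$ satisfying $|\log h^0|\le b$. The mesh is nonrandom, and its longest cell is at most $\kappa$ times as long as its shortest.*

We write $P$ for the true distribution, $P_\nu$ for the empirical one, and $\lambda=\nu/N$. Positive constants $c,C$ depend only on $p,b,\kappa$ and may change from line to line.

### 2.1 Spline Tools

A polynomial $f$ of degree at most $p$ on a cell $I$ satisfies $\|f'\|_I\le CN\|f\|_I$. Consequently,

$$|f|\ge\|f\|_I/2\quad\text{on a subinterval of length }c/N.\tag{1}$$

We also use the following facts about B-splines [6, Chapter IX]. The space $V$ has a basis of nonnegative B-splines that sum to one, each supported on at most $p+1$ consecutive cells. If one of them does not vanish identically on $I$, its coefficient in any $f\in V$ is at most $C\|f\|_I$ in absolute value, by the de Boor-Fix formula. Every run $W$ of $p+1$ cells supports a B-spline $B_W\in V$ with $0\le B_W\le1$ and $\int B_W=|W|/(p+1)$.

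For a run $W$, let $V_W$ consist of the $f\in V$ that vanish off $W$ and whose extension by zero is $C^q$ on the real line.

**Definition 2** (critical runs). *For $p\ge2$, put $z(i)=(p-q)i-q-2$ and*

$$w=\min\{i\ge1\mid z(i)\ge2\}=\Big\lceil\frac{q+4}{p-q}\Big\rceil,\qquad n=\lfloor z(w)/2\rfloor,$$

*except that $(w,n)=(3,1)$ when $(p,q)=(2,0)$. Define*

$$\Theta=\lambda^n\sum_We^{-\nu P(W)},$$

*where the sum is over all runs of $w$ cells. For $p\le1$, put $\Theta=0$.*

The next result explains these integers. A nonnegative spline needs $w$ cells to touch zero at an observation without vanishing on that observation's cell.

**Proposition 1** (double zeros). *Let $p\ge2$. The following hold for any mesh.*

*(i) Suppose that $W$ has $i\le w$ cells and that $f\in V_W$ vanishes identically on none of them. If $f=f'=0$ at $n'\ge1$ distinct points in these cells, then $i=w$ and $n'\le n$.*

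*(ii) If $W$ has $w$ cells, there is an allocation of $n$ points among its cells with the following property. For any distinct $x_1,\dots,x_n$ following this allocation, some nonnegative $f\in V_W$ vanishes within the cells of $W$ exactly at $x_1,\dots,x_n$.*

**Proof:** First let $(p,q)=(2,0)$. A nonzero quadratic with a double zero has no other zero. Thus the end cells of $W$ contain no double zero and every other cell contains at most one, which proves (i). For (ii), take $(x-x_1)^2$ on the middle cell and join it linearly to zero on the outer cells.

Now exclude that case and put $\mu=p-q$. For a nonzero polynomial, let $\operatorname{var}(x)$ count the sign changes in $f(x),f'(x),\dots,f^{(p)}(x)$, with zeros deleted. The Budan-Fourier theorem [3, Section 2.2] bounds the number of zeros in $(x,y]$, counted with multiplicity, by $\operatorname{var}(x)-\operatorname{var}(y)$.

Let $f$ and $W$ be as in the first sentence of (i). At the left end of $W$, the first $q+1$ entries of the sequence vanish, so $\operatorname{var}\le\mu-1$. Across a mesh point only the last $\mu$ entries change, so $\operatorname{var}$ increases by at most $\mu$. Summing over cells gives at most $i\mu-1$ zeros, including the one at the right end. If that zero has order at least $q+1+\varepsilon$, with $\varepsilon\ge0$, then

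$$\#\{\text{zeros strictly between the ends of }W\}\le z(i)-\varepsilon.\tag{2}$$

Taking $\varepsilon=0$ gives $2n'\le z(i)$, and (i) follows.

For (ii), let $\varepsilon=z(w)-2n\in\{0,1\}$. Counting linear conditions gives

$$\dim V_W\ge w(p+1)-(w+1)(q+1)=2n+\varepsilon+1.$$

Hence some nonzero $f\in V_W$ has double zeros at the $x_l$ and a zero of order at least $q+1+\varepsilon$ at the right end. Let $W'$ be a maximal run on no cell of which $f$ vanishes identically, and let $i$ be its number of cells. Then $z(i)\ge0$ by (2). If $W'\ne W$, then $W'$ contains none of the points, by (i). The following allocations make this impossible.

- If $w=1$, there is no proper subrun.
- If $\mu=1$, then $w=p+3\ge5$, $n=1$, and $i\ge w-2$. Put the point in the third cell.
- If $\mu\ge2$ and $w\ge3$, then $z(w-2)<0$, so $i\ge w-1$. Put all points in the second cell.
- If $w=2$ and $n\ge2$, put points in both cells.
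- If $w=2$ and $n=1$, put the point in the first cell. If $W'$ were the second cell, (2) would give $0\le z(1)-\varepsilon=2-\mu$. Then $\mu=2$ and $2\le z(2)=2-q$, which is the excluded case.

Thus $W'=W$, and the prescribed zeros exhaust the bound (2). They are therefore exactly double, and there are no others. Since $f$ is continuous when $w\ge2$, either $f$ or $-f$ is nonnegative. □

### 2.2 Maximum Likelihood Estimator

Let $L(h)=P_\nu\log h$. *Soft information* is any nonempty set $S\subset\mathcal H$, possibly dependent on the sample. An *estimator* is any maximizer $h^\nu$ of $L$ over $S$, and our upper bounds apply whenever one exists. We use

$$d_H^2(h,g)=1-\int\sqrt{hg},\qquad d_{KL}(h\|g)=\int h\log\frac hg,\qquad \beta(S)=\inf_{g\in S}d_{KL}(h^0\|g).$$

Recall that $d_H$ is a metric, that $2d_H^2\le d_{KL}$, and that $2d_H^2(h,g)\le\int|h-g|\le2\sqrt2\,d_H(h,g)$.

We compare all candidates with a single density, which need not belong to $\mathcal H$.

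**Proposition 2** (cellwise projection). *There is a density $h^*$ such that $\log h^*$ is a polynomial of degree at most $p$ on each cell and $|\log h^*|\le C$, with the following properties. For $h\in\mathcal H$, put*

$$v=\log(h/h^*),\qquad a_k=\|v\|_{I_k},\qquad\psi_k=\int_{I_k}h^*(e^v-1-v).$$

*Then, for a constant $c_0>0$,*

$$\psi_k\ge c_0N^{-1}\min\{a_k^2,a_k\},\qquad K(h):=\sum_k\psi_k=d_{KL}(h^0\|h)-d_{KL}(h^0\|h^*).\tag{3}$$

*Moreover, $L(h)-L(h^*)=\sum_kR_k$, where*

$$R_k=(P_\nu-P)(v1_{I_k})-\psi_k=P_\nu(v1_{I_k})-\int_{I_k}h+P(I_k).\tag{4}$$

**Proof:** On each cell $I$, minimize $|I|^{-1}\int_I(e^f-h^0f)$ over polynomials $f$ of degree at most $p$. The integrand is at least $e^{-b}|f|-C$, and the value at $f=0$ is one. By (1), a minimizer exists and satisfies $\|f\|_I\le C$. Put $h^*=e^f$ on $I$. The optimality condition says that $h^*$ and $h^0$ integrate every such polynomial on $I$ equally. This shows that $h^*$ is a density and gives all the identities. The inequality follows from (1) and $e^y-1-y\ge\frac13\min\{y^2,|y|\}$. □

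The sampling error is measured by

$$\Delta_k=N\sup\{|(P_\nu-P)(f1_{I_k})|:\ \deg f\le p,\ \|f\|_{I_k}\le1\},\qquad\Xi=\frac1N\sum_k\Delta_k^2.$$

The $p+1$ rescaled monomials on $I_k$ are bounded by one and have second moments at most $C/N$. Summing their variances and applying Bernstein's inequality to each gives

$$E\Xi\le C/\lambda,\qquad\operatorname{Prob}(\Delta_k>y)\le Ce^{-c\lambda\min\{y^2,y\}}.\tag{5}$$

## 3 Error Bounds

Near the critical mesh size, many cells may contain too few observations to control the likelihood on their own. We show that smoothness supplies the missing control unless some run of $w$ cells is nearly empty. Let $D$ be the union of the cells that contain observations.

**Proposition 3** (absence of spikes). *Let $p\ge2$ and $\lambda\ge2$. There is an event $G$ with $\operatorname{Prob}(G^c)\le C(\Theta+1/\lambda)$ on which every $h\in\mathcal H$ with $L(h)\ge L(h^*)$ satisfies $\log h\le C\log\nu$ on $D$.*

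**Proof:** Call a cell *full* if it contains more than $p$ observations. Let $G$ be the event that:

(a) the first and last cells are full;

(b) every run of $w+1$ cells contains a full cell;

(c) every run of $w$ cells contains more than $n$ observations;

(d) the observations are at distance at least $\nu^{-3}/N$ from each other and from the mesh.

A set of probability $\pi$ contains at most $l$ observations with probability at most $C_l(1+\nu\pi)^le^{-\nu\pi}$. Thus (a) fails with probability at most $C\lambda^pe^{-c\lambda}\le C/\lambda$, and (c) fails with probability at most $C\Theta$. A run violating (b) contains at most $(w+1)p$ observations. Its last cell contributes a factor $e^{-c\lambda}$ that absorbs the additional power of $\lambda$, so (b) also fails with probability at most $C\Theta$. A union bound gives $C/\nu$ for (d). We work on $G$ from now on.

*Step 1.* We claim that there are constants $C_1\ge1$ and $\alpha\ge3$ such that

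$$\|f\|_D\le C_1\nu^\alpha\max_i\big(|f(X^i)|+N^{-1}|f'(X^i)|\big)\quad\text{for all }f\in V.\tag{6}$$

On a full cell, this follows from Lagrange interpolation and (d). By (a) and (b), every other cell lies in a block made of at most $w$ nonfull cells and a full cell at each end. Keep $p+1$ observations in each end cell and all observations in the other cells. There are only finitely many *types* of block, a type being the list of counts in its cells. By (c), a type with $w$ middle cells has more than $n$ points in them.

Fix a type and let $D'$ be the union of its occupied cells. Delete from $f$ all B-splines that vanish on $D'$. This leaves $f$ unchanged on $D'$ and ensures $\|f\|_{[0,1]}\le C\|f\|_{D'}$. Translate the block to start at zero and rescale it so that the cell lengths lie in $[1/\kappa,1]$.

Let $\mathcal K$ be the set of all triples consisting of:

- such cell lengths;
- points $x_l$ in the closed cells, with the counts prescribed by the type;
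- the polynomial pieces of a $C^q$ spline $f$ on the block with $\|f\|_{D'}=1$ and $|f|\le C$.

This set is compact and semialgebraic. On $\mathcal K$, let $F=\max_l(|f(x_l)|+|f'(x_l)|)$, where each point is evaluated with the piece of its own cell. Let $\delta$ be the smallest distance between two of the points, or between a point and an end of its cell. Both functions are continuous and semialgebraic.

Suppose that $F=0$ and $\delta>0$. Then $f$ vanishes on both end cells, so it is nonzero on some occupied middle cell. Apply Proposition 1(i) to the maximal run of nonzero pieces through that cell. The run must have $w$ cells and at most $n$ points, which contradicts the choice of type. Hence $F=0$ implies $\delta=0$.

The Łojasiewicz inequality [5, Corollary 2.6.7] states that continuous semialgebraic functions on a compact semialgebraic set with this property satisfy $\delta^l\le CF$ for some integer $l$. By (d), the rescaled observations have $\delta\ge c\nu^{-3}$. This proves (6).

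*Step 2.* Let $f\in V$ be nonnegative on $D$, and let $0<\tau<\nu^{-3}$. Taylor expansion of $f(X^i\pm\tau/N)\ge0$ gives

$$N^{-1}|f'(X^i)|\le f(X^i)/\tau+C_2\tau\|f\|_D$$

with a constant $C_2\ge1$. Insert this in (6) with $\tau=(2C_1C_2\nu^\alpha)^{-1}$ and move the last term to the left. We obtain

$$\|f\|_D\le C\nu^{2\alpha}\max_if(X^i).\tag{7}$$

*Step 3.* Let $L(h)\ge L(h^*)\ge-C$, and suppose that $A=\sup_D\log h\ge1$. The spline $f=A-\log h$ is nonnegative on $D$, so

$$f(X^i)\le\nu P_\nu f=\nu(A-L(h))\le C\nu A.$$

By (7) and $N\le\nu$, we have $\|f'\|_D\le C\nu^{2\alpha+2}A$. Therefore $h\ge e^{A-1}$ on an interval of length $c\nu^{-2\alpha-2}/A$. Since $h$ is a density, $e^A/A\le C\nu^{2\alpha+2}$, and hence $A\le C\log\nu$. □

For $g\in\mathcal H$, define

$$\mathcal E(g)=\min\{1,\ d_{KL}(h^0\|g)+N/\nu+\Theta\}.$$

**Theorem 1** (finite sample error). *Under the Assumption, every nonrandom $g\in\mathcal H$ satisfies*

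$$E\sup\{d_H^2(h,h^0)\mid h\in\mathcal H,\ L(h)\ge L(g)\}\le C\,\mathcal E(g).$$

*In particular, this bounds the risk of the estimator for any soft information that contains $g$.*

**Proof:** Since $d_H\le1$, we may assume $\lambda\ge2$ and $\Theta\le1$. For $p\le1$, let $G$ be the sure event. Put $M=\sup_{h\in\mathcal H}(L(h)-L(h^*))_+$. We first show that

$$E[M1_G]\le C/\lambda.\tag{8}$$

Take $h$ with $L(h)\ge L(h^*)$. If $\Delta_k\le c_0$, then (3) and (4) give

$$R_k\le N^{-1}\big(\Delta_ka_k-c_0\min\{a_k^2,a_k\}\big)\le\frac{\Delta_k^2}{4c_0N}.$$

For the other cells, we find $Y_k\ge0$, not depending on $h$, such that $R_k\le Y_k$ on $G$ and $EY_k^2\le C\lambda^2/N^2$. Let $\nu_k$ be the number of observations in $I_k$.

If $p\ge2$, Proposition 3 and (4) allow $Y_k=C\nu_k\nu^{-1}\log\nu+P(I_k)$. Either $N<2w$, or $1\ge\Theta\ge(N/2)e^{-C\lambda}$. In both cases $\log\nu=\log N+\log\lambda\le C\lambda$, and the moment bound follows.

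If $p\le1$, then $h$ is monotone on $I_k$. Thus $h(x)\le u/d(x)$ there, where $u=\int_{I_k}h$ and $d(x)$ is the distance to the mesh. Also, $(\nu_k/\nu)\log(Nu)-u\le\nu_k^2/(\nu\lambda)$. By (4), we may take

$$Y_k=\frac1\nu\sum_{X^i\in I_k}\big(C+|\log(Nd(X^i))|\big)+\frac{\nu_k^2}{\nu\lambda}+P(I_k).$$

Here $EY_k^2\le C/N^2$, because the logarithm is square integrable and $E\nu_k^4\le C\lambda^4$.

On $G$ we now have $M\le\Xi/(4c_0)+\sum_kY_k1\{\Delta_k>c_0\}$. By (5) and the Cauchy-Schwarz inequality, the right side has mean at most $C/\lambda+C\lambda e^{-c\lambda}$. This proves (8).

Next, let $L(h)\ge L(g)$. The density $\bar h=\sqrt{hg}/\int\sqrt{hg}$ belongs to $\mathcal H$, and

$$d_H^2(h,g)\le-\log\int\sqrt{hg}\le L(\bar h)-L(g)\le M+L(h^*)-L(g).\tag{9}$$

Any nonrandom density $\tilde h$ satisfies $Ee^{\nu(L(\tilde h)-L(h^0))}=1$, so $E(L(\tilde h)-L(h^0))_+\le1/\nu$. Apply this to $h^*$ and $g$, and use $E(L(h^0)-L(g))=d_{KL}(h^0\|g)$. This gives

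$$E(L(h^*)-L(g))_+\le d_{KL}(h^0\|g)+2/\nu.$$

The theorem follows from (8), (9), the bound on $\operatorname{Prob}(G^c)$, and $d_H^2(h,h^0)\le2d_H^2(h,g)+d_{KL}(h^0\|g)$. □

When the constraints are incorrect, we also want a leading constant close to one. A somewhat coarser mesh provides it.

**Theorem 2** (oracle inequality). *Under the Assumption, let $t\ge1$ and $t+\log N\le c\nu/N$. With probability at least $1-2e^{-t}$, simultaneously for all $S\subset\mathcal H$ and their estimators,*

$$\sqrt{d_{KL}(h^0\|h^\nu)}\le\Big(1+C\sqrt{\frac{N(t+\log N)}\nu}\Big)\sqrt{\beta(S)}+C\sqrt{\frac{N+t}\nu}.$$

**Proof:** Put $\Delta=\max_k\Delta_k/c_0$ and $\xi=\sqrt{\Xi/c_0}$. By (5), with probability at least $1-e^{-t}$,

$$\Delta\le C\sqrt{(t+\log N)/\lambda}\le1/2.$$

The variable $\sqrt\Xi$ is the supremum of $(P_\nu-P)f$ over piecewise polynomials with $N^{-1}\sum_k\|f\|_{I_k}^2\le1$. These satisfy $Pf^2\le C$ and $|f|\le\sqrt N$. For a separable class of centered functions bounded by $B$ and with variances at most $\sigma^2$, Bousquet's inequality [7] implies that $Z=\sup_fP_\nu f$ satisfies

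$$Z\le2EZ+\sigma\sqrt{2t/\nu}+2Bt/\nu$$

with probability at least $1-e^{-t}$. Since $t\le\lambda$, this and (5) give $\xi\le C\sqrt{(N+t)/\nu}$.

Separate the cells with $a_k\le1$ from the others. By (3), every $h\in\mathcal H$ satisfies

$$|(P_\nu-P)\log(h/h^*)|\le N^{-1}\sum_k\Delta_ka_k\le\xi\sqrt{K(h)}+\Delta K(h).$$

For $g\in S$, put $x^2=K(h^\nu)$ and $y^2=K(g)$, with $x,y\ge0$. Since $L(h^\nu)\ge L(g)$,

$$x^2-y^2\le\xi(x+y)+\Delta(x+y)^2.$$

Hence $x\le(1+4\Delta)y+2\xi$. By (3) and the triangle inequality in the plane, the same bound holds with $x^2,y^2$ replaced by $d_{KL}(h^0\|h^\nu)$ and $d_{KL}(h^0\|g)$. Take the infimum over $g$. □

## 4 Soft Information

Linear constraints already produce the worst behavior. For $g\in\mathcal H$ and $v\in V$, put

$$\Gamma(v)=\log\int ge^{-v},\qquad g_v=ge^{-v-\Gamma(v)}.$$

**Definition 3** (polyhedral soft information). *For a nonrandom finite set $U\subset V$ with convex hull $\operatorname{con}U$, let $S(g,U)=\{g_v\mid v\in\operatorname{con}U\}$.*

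These are the densities whose epi-splines lie in the polyhedron $-\log g+\operatorname{con}U+\mathbb R$. The estimator is $g_v$, where $v$ minimizes

$$J(v)=P_\nu v+\Gamma(v)$$

over $\operatorname{con}U$. It exists by compactness and is unique because $\Gamma$ is strictly convex modulo constants. If $0\in U$, then $g\in S(g,U)$. In that case, we write $v$ as a convex combination of $U$ and let $T$ be the total weight of the nonzero elements.

All three constructions use the same geometry. A *comb* of width $i\in\{w,p+1\}$ consists of all runs of $i$ cells whose first index lies in a given residue class modulo $i+p+2$. Consecutive runs, called *teeth*, are separated by *gaps* of $p+2$ cells. For $N\ge C$, there are at least $cN$ teeth and gaps. Let $\phi$ be the sum of the B-splines $B_{W'}$, where $W'$ ranges over the runs formed by the first $p+1$ cells of a gap. Then $0\le\phi\le1$, and $\phi\ge c$ on a set of measure at least $c$.

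Suppose that $|\log g|\le b$ and that $v$ vanishes on the last cell of every gap. These cells have total measure at least $c$, so $\Gamma(v)\ge-C_3$ for a constant $C_3>0$. Moreover, for $0<a\le1$,

$$|v|\ge a\phi\quad\Longrightarrow\quad d_H^2(g_v,g)\ge ca^2.\tag{10}$$

Indeed, $|v+\Gamma(v)|\ge ca$ either on the last cells of the gaps or on the set where $\phi\ge c$, according to the size of $|\Gamma(v)|$.

**Ordinary fluctuations.** The first construction lets the estimator fit noise on the teeth only in exchange for an error on the gaps.

**Proposition 4.** *Let $g\in\mathcal H$ satisfy $|\log g|\le b$, and let $N,\nu\ge C$. There is a polyhedral $S\ni g$ such that, with probability at least $c$,*

$$d_H^2(h^\nu,g)\ge c\min\{1,N/\nu\},\qquad\|\log(h^\nu/g)\|_{[0,1]}\ge c\min\{1,N/\sqrt\nu\}.$$

**Proof:** Take a comb of width $p+1$. Put $\sigma=\min\{1,\lambda^{-1/2}\}$, $Z_W=\int gB_W-P_\nu B_W$, and $Y=\sum_W|Z_W|$, where the sum is over the teeth.

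If $\lambda\ge1$, then $Z_W$ has variance of order $(\nu N)^{-1}$ and fourth central moment at most $C(\nu N)^{-2}$. Hölder's inequality gives

$$E|Z_W|\ge\tfrac12E|Z_W-EZ_W|\ge c\sigma/N,$$

and therefore $EZ_W^2\le C(E|Z_W|)^2$. If $\lambda<1$, each tooth is empty with probability at least $c$, so $E|Z_W|\ge c/N$; also $Y\le2$. In both cases, $EY\ge c\sigma$ and $EY^2\le C(EY)^2$. The Paley-Zygmund inequality yields a constant $c_1>0$ with $\operatorname{Prob}(Y\ge c_1\sigma)\ge c_1$.

Let $B$ be one summand of $\phi$ and let $0<\eta\le1/2$. Define

$$\chi=\pm\eta\big(\sigma\phi+\min\{1,\sigma\sqrt N\}B\big),$$

with the sign chosen so that $\int g\chi\ge P\chi$. Let $U$ consist of zero and the functions $\chi+\eta\sigma\sum_W\pm B_W$, for all choices of signs. Every $u\in U$ satisfies $|u|\le1$ and $\int gu^2\le C\eta^2\sigma^2$. Hence $\Gamma(u)\le-\int gu+C\eta^2\sigma^2$. Jensen's inequality gives $\Gamma(v)\ge-\int gv$ for all $v$. Put

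$$A=\max_{u\in U\setminus\{0\}}\Big(\int gu-P_\nu u\Big)\ge\eta\sigma Y-|(P_\nu-P)\chi|.$$

By Chebyshev's inequality, the last absolute value exceeds $c_1\eta\sigma^2/2$ with probability at most $C/(\nu\sigma^2)=C/\min\{N,\nu\}$. Thus $A\ge c_1\eta\sigma^2/2$ with probability at least $c_1/2$.

The minimizer $v$ satisfies $-TA\le J(v)\le-A+C\eta^2\sigma^2$. If $\eta$ is a sufficiently small constant, this forces $T\ge1/2$. On the gaps, $v=T\chi$. The first conclusion now follows from (10). The second follows because $v$ has oscillation at least $c\min\{1,\sigma\sqrt N\}$ there. □

**Nearly empty runs.** The second construction accounts for $\Theta$.

**Proposition 5.** *Let $p\ge2$, let $g\in\mathcal H$ satisfy $|\log g|\le b$, and suppose that $N\ge C$ and $\sqrt\nu\le N\le\nu$. There is a polyhedral $S\ni g$ such that*

$$\operatorname{Prob}\big(d_H^2(h^\nu,g)\ge c\big)\ge c\min\{1,\Theta\}.$$

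**Proof:** Choose a comb of width $w$ whose teeth contribute at least $\Theta/(w+p+2)$ to $\Theta$. For a tooth $W$, let $\Omega_W$ be the event that $W$ contains exactly $n$ observations, allocated as in Proposition 1(ii). Put $\pi_W=P(W)\le1/2$. Then

$$\operatorname{Prob}(\Omega_W)=\binom\nu n\theta_W(1-\pi_W)^{\nu-n}\ge c\lambda^ne^{-\nu\pi_W}.$$

Here $\theta_W\ge cN^{-n}$ is the probability that $n$ draws follow the allocation, and we used $\nu\pi_W^2\le C$. For distinct teeth,

$$\operatorname{Prob}(\Omega_W\cap\Omega_{W'})=\binom\nu n\binom{\nu-n}n\theta_W\theta_{W'}(1-\pi_W-\pi_{W'})^{\nu-2n}\le4^n\operatorname{Prob}(\Omega_W)\operatorname{Prob}(\Omega_{W'}).$$

The second moment inequality gives $\operatorname{Prob}(\bigcup_W\Omega_W)\ge c\min\{1,\Theta\}$.

On $\Omega_W$, Proposition 1(ii) supplies $f\in V_W$ that is positive almost everywhere on $W$ and has $P_\nu f=0$. Applied to other points, it also supplies $f_0\in V_W$ with $P_\nu f_0>0$. Consider $u=\Lambda'f-\Lambda f_0$. First choose $\Lambda$ so large that $P_\nu u<-2C_3-3$. By dominated convergence, we can then choose $\Lambda'$ so large that $\Gamma(u)<1$.

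Both inequalities are open conditions. We may therefore take $u$ from a fixed countable dense subset of $\{u\in V_W\mid\Gamma(u)<1\}$. By continuity of probability, some nonrandom finite subset $U_0$ of the union of these countable sets satisfies

$$\operatorname{Prob}\Big(\min_{u\in U_0}P_\nu u<-2C_3-3\Big)\ge c\min\{1,\Theta\}.$$

Put $U=\{0\}\cup(U_0+\phi)$. On the displayed event, $A=-\min_{u\in U_0}P_\nu(u+\phi)\ge2C_3+2$. Since $\Gamma(u+\phi)\le\Gamma(u)<1$ for $u\in U_0$, the minimizer satisfies

$$-TA-C_3\le J(v)\le-A+1.$$

Thus $T\ge1/2$. On the gaps $v=T\phi$, so (10) applies. □

Together, these constructions show that every term in Theorem 1 is needed.

**Theorem 3** (sharpness). *Under the Assumption, let $g\in\mathcal H$ be nonrandom with $|\log g|\le b$, and let $N,\nu\ge C$. There is a nonrandom polyhedral $S\ni g$ such that $E\,d_H^2(h^\nu,h^0)\ge c\,\mathcal E(g)$.*

**Proof:** Let $\mathcal R$ be the supremum of the risk over these sets. The choice $S=\{g\}$ gives $\mathcal R\ge d_H^2(g,h^0)\ge c\,d_{KL}(h^0\|g)$, since $|\log(g/h^0)|\le2b$. The triangle inequality then gives $E\,d_H^2(h^\nu,g)\le4\mathcal R$ for each such set. Proposition 4 yields $\mathcal R\ge c\min\{1,N/\nu\}$.

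It remains to show $\mathcal R\ge c\min\{1,\Theta\}$ for $p\ge2$. If $\sqrt\nu\le N\le\nu$, use Proposition 5. If $N>\nu$, we already have $\mathcal R\ge c$. If $N<\sqrt\nu$, then $\Theta\le\lambda^{n+1}e^{-c\lambda}\le CN/\nu$. □

**Incorrect soft information.** The last construction makes the estimator choose the wrong one among several incorrect candidates.

**Proposition 6.** *For each $C_*>0$, there are $\eta>0$ and $C'<\infty$, depending only on $C_*,p,b,\kappa$, with the following property. If $N,\nu\ge C'$ and $\nu\le C_*N\log N$, then some polyhedral $S$ satisfies $\beta(S)\le C'$ and*

$$\operatorname{Prob}\big(d_{KL}(h^0\|h^\nu)\ge\beta(S)+1\big)\ge\eta.$$

**Proof:** Take $g\equiv1$ and a comb of width $p+1$. For each tooth, put $u_W=B_W/PB_W$ and $\pi_W=P(W)\le1/2$. Let $u_0$ be the average of the $u_W$. Then $0\le u_0\le C$ and $Pu_0=Pu_W=1$.

We use the mixture second moment method, as in [12]. For $0<\delta<1/8$, define

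$$\rho_W=1-4\delta\,\frac{1_W-\pi_W}{1-\pi_W}.$$

Under the density $\rho_Wh^0$, the mean of $u_W$ is $1-4\delta$. By Markov's inequality, the event $\Omega=\{\min_WP_\nu u_W\le1-2\delta\}$ has probability at least $2\delta$ for a sample from that density.

Let $Q$ be the average over the teeth of $\prod_{i\le\nu}\rho_W(X^i)$, so that $E[Q1_\Omega]\ge2\delta$. We have $0\le P(\rho_W\rho_{W'})\le1$ for distinct teeth, and $P\rho_W^2\le1+32\delta^2\pi_W$. Thus

$$EQ^2\le1+CN^{-1}e^{C\delta^2\lambda}\le2$$

when $\delta$ is small in terms of $C_*$ and $N$ is large. The Cauchy-Schwarz inequality gives $\operatorname{Prob}(\Omega)\ge2\delta^2$. For large $\nu$, Chebyshev's inequality shows that $\Omega$ and $P_\nu u_0\ge1-\delta/2$ hold together with probability at least $\delta^2$.

Let $\Lambda=(3C_3+1)/\delta$, and let $U$ consist of $\Lambda u_0$ and all the $\Lambda(1+\delta)u_W$. On $\operatorname{con}U$, we have $-C_3\le\Gamma\le0$. If $v$ gives weight $\tau$ to $\Lambda u_0$, then

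$$d_{KL}(h^0\|g_v)=P\log h^0+\Lambda+\Lambda\delta(1-\tau)+\Gamma(v).\tag{11}$$

In particular, $\beta(S)\le P\log h^0+\Lambda\le b+\Lambda$.

On the event above, $y=(1+\delta)\min_WP_\nu u_W\le1-\delta$. The minimizer therefore satisfies

$$\Lambda y+\Lambda\tau\delta/2-C_3\le J(v)\le\Lambda y.$$

Hence $\Lambda\delta\tau\le2C_3$. By (11), its divergence exceeds $\beta(S)$ by at least $\Lambda\delta-3C_3=1$. □

## 5 Consistency and Examples

We now fix $h^0,p,q$ and let the mesh vary with $\nu$, with a common ratio bound $\kappa$. The quantities $N$, $\Theta$, and $\mathcal H=\mathcal H^\nu$ vary accordingly. Let $h^\nu$ be an estimator for soft information $S^\nu\subset\mathcal H^\nu$.

**Theorem 4** (consistency). *Under the Assumption, the following hold.*

*(i) If $N\log N/\nu\to0$, then almost surely, for every sequence $S^\nu$ with $\beta(S^\nu)$ bounded,*

$$d_{KL}(h^0\|h^\nu)-\beta(S^\nu)\to0.$$

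*(ii) If $N/\nu+\Theta\to0$, then $\int|h^\nu-h^0|\to0$ in probability whenever $S^\nu$ contains a nonrandom $g^\nu$ with $d_{KL}(h^0\|g^\nu)\to0$.*

*(iii) Suppose that $h^0\in\mathcal H^\nu$ for all $\nu$. If $N^2/\nu\to0$, then almost surely, for every sequence $S^\nu$ with $N\beta(S^\nu)\to0$,*

$$\|h^\nu-h^0\|_{[0,1]}\to0.$$

*Each growth condition is also necessary. If it fails, then along a subsequence there are nonrandom polyhedral sets $S^\nu$ that meet the stated requirement and for which the corresponding error exceeds a positive constant with probability bounded away from zero. In (iii), these sets contain $h^0$.*

**Proof:** The condition in (i) implies $N\log\nu/\nu\to0$, as one sees by separating the cases $N\le\sqrt\nu$ and $N>\sqrt\nu$. Apply Theorem 2 with $t=2\log\nu$ and the Borel-Cantelli lemma. If the condition fails, then $\nu\le C_*N\log N$ along a subsequence, and Proposition 6 applies.

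Sufficiency in (ii) follows from Theorem 1. For necessity, take a subsequence on which $N/\nu+\Theta$ is bounded away from zero. Along it, $N\to\infty$. Approximate $\log h^0$ in $L^1$ by continuous functions bounded by $b$. Each of these is approximated uniformly by the spline whose B-spline coefficients are its values at points of the corresponding supports. A diagonal argument and normalization give nonrandom $g^\nu\in\mathcal H^\nu$ with $|\log g^\nu|\le2b$ and $d_{KL}(h^0\|g^\nu)\to0$. Theorem 3, with $2b$ in place of $b$, gives sets $S^\nu\ni g^\nu$ whose Hellinger risk is bounded away from zero. Since $d_H\le1$, the conclusion follows.

In (iii), applying (3) to $h=h^0$ shows that $h^*=h^0$. Hence $a=\|\log(h^\nu/h^0)\|_{[0,1]}$ satisfies

$$\min\{a^2,a\}\le CN\,d_{KL}(h^0\|h^\nu).$$

By Theorem 2 with $t=2\log\nu$, the right side is almost surely eventually at most

$$CN\beta(S^\nu)+CN(N+\log\nu)/\nu,$$

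which tends to zero. Necessity follows from Proposition 4 with $g=h^0$. □

For a fixed mesh and $h^0\in\mathcal H$, the Assumption and all three growth conditions hold automatically. If the feasible sets converge in the spline coefficients to a nonempty set $S^\infty$, then $\limsup\beta(S^\nu)\le\beta(S^\infty)$. Part (i) then makes every accumulation point a Kullback-Leibler projection relative to $S^\infty$. If $\beta(S^\nu)\to0$, part (iii) gives uniform convergence of the whole sequence. These are the conclusions of [15, Theorem 4]. As in the proof given there, the sets must converge after the integral constraint has been imposed.

### 5.1 Uniform Meshes

Let $p\ge2$ and let the mesh be uniform. For the uniform density and $N\ge2w$, we have $\Theta\asymp\nu\lambda^{n-1}e^{-w\lambda}$. The condition in Theorem 4(ii) is therefore equivalent to

$$\frac{w\nu}N-\log\nu-(n-1)\log\log\nu\to\infty.$$

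For a continuous $h^0$ and $N\sim\gamma\nu/\log\nu$, the runs near a minimizer of $h^0$ determine the order of $\Theta$, and

$$\Theta=\nu^{1-w(\min h^0)/\gamma+o(1)}.$$

Thus $L^1$ consistency holds for all correct soft information if $\gamma<w\min h^0$, and fails for some if $\gamma>w\min h^0$.

### 5.2 Value of Smoothness

Definition 2 gives the following values.

| Epi-splines | $w$ | $n$ |
|---|---|---|
| degree $p\ge2$, jumps allowed | $1$ | $\lfloor p/2\rfloor$ |
| quadratic, $C^0$ | $3$ | $1$ |
| quadratic, $C^1$ | $5$ | $1$ |
| cubic, $C^0$ | $2$ | $2$ |
| cubic, $C^1$ | $3$ | $1$ |
| degree $p\ge2$, $C^{p-1}$ | $p+3$ | $1$ |

Most experiments in [15] use continuously differentiable quadratics. In the setting of Section 5.1, this smoothness permits asymptotically five times as many cells as discontinuous quadratics do, whatever further correct constraints are added. In contrast, the thresholds in parts (i) and (iii) of Theorem 4 do not depend on degree or smoothness.
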